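# Average-case Complexity of Teaching Semialgebraic Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many labeled examples a teacher needs to single out a uniformly random labeling of $n$ points, among all labelings that a concept class can produce. For halfspaces the answer does not grow with $n$ (Cover, 1965; Kumar et al., 2020), and the known proofs rely on linearity in the parameters. We show that linearity is not needed. Our main result covers every semialgebraic class satisfying a mild no-ties condition, including ReLU networks of any fixed architecture. On $n$ i.i.d. points from a density bounded above and below on a cube, the expected average teaching complexity is $O(1)$, although the worst case can be $n$. For convex polytopes with $k$ facets in $\mathbb R^d$, $d\ge2$, it is $\Theta(kd)$ for large $n$. On an arbitrary set of $n$ points, the teaching complexities of a $p$-parameter semialgebraic class sum to $O(n^p\log n)$, within a logarithm of Warren's bound on the number of labelings. Some assumption on the points is necessary for a small average: on degenerate sets it can be $2^{\Omega(\sqrt{\log n})}$.

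## 1 Introduction

Consider a concept class, a pool of $n$ unlabeled points, and a target labeling of the pool produced by the class. A teacher reveals labels until no other labeling from the class is consistent with them. In the worst case this can take all $n$ labels. For example, if the concepts are triangles and the target has no positive point, every point must be shown.

The average case can be very different. Cover (1965) showed that a random linearly separable dichotomy in $\mathbb R^d$ is determined by about $2d$ of its points. Kumar, Singla, Yue and Chen (2020) studied this as a teaching problem for the regions of a hyperplane arrangement, and suggested that the analysis might extend to more complex hypothesis classes. For a linear model, the parameters producing a labeling form a convex region, and its facets form the teaching set. For a neural network or an intersection of halfspaces, these parameters form a nonconvex and often disconnected set. Examples that exclude nearby competitors need not exclude distant ones.

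This paper bounds the average teaching complexity of general *semialgebraic* classes, those defined by polynomial inequalities. Table 1 summarizes the results.

| Class | Pool | Average case |
|---|---|---|
| Halfspaces in $\mathbb R^d$ (known) | arbitrary | $O(d)$ |
| Robust semialgebraic | random | $O(1)$ |
| Polytopes with $k$ facets in $\mathbb R^d$ | random, $n$ large | $\Theta(kd)$ |
| Semialgebraic, $p$ parameters | any with $\Omega(n^p)$ labelings | $O(\log n)$ |
| Semialgebraic, 3 parameters | degenerate | can be $2^{(1-o(1))\sqrt{\log_2 n}}$ |

*Table 1: Average teaching complexity. The constants in $O(1)$ and $O(\log n)$ depend on the class and on the assumption on the pool. Those in $\Theta(kd)$ are absolute.*

Our key results are as follows.

- On a random pool, the expected average teaching complexity of a robust semialgebraic class is bounded independently of $n$ (Theorem 9). This covers networks with piecewise polynomial activations and decision trees with linear splits.
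- On every pool, the total teaching complexity of a $p$-parameter semialgebraic class is $O(n^p\log n)$ (Theorem 3). The average can still be large when the pool has few labelings (Proposition 4).
- For convex polytopes with $k$ facets, the asymptotic average lies between $kd+1$ and $6kd$ (Theorem 10).

## 2 Related Work

**Average-case teaching of linear classes.** The teaching model is due to Goldman and Kearns (1995). Fukuda et al. (1991) bounded the average number of facets of a region in any hyperplane arrangement. Doliwa et al. (2014) proved that the average teaching complexity is below twice the VC dimension for *shortest-path-closed* classes. These are the classes in which it always suffices to exclude the competitors that differ from the target at a single point. Anthony (2026) develops this viewpoint for Boolean and polynomial threshold functions. Semialgebraic classes need not have this property.

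**Other concept classes.** Classes of VC dimension 1 have average teaching complexity below 2 (Kuhlmann, 1999), and Lee et al. (2006) treat DNF formulas. For a general class of $N$ labelings, Kushilevitz et al. (1996) proved the tight bound $O(\sqrt N)$. It is attained in VC dimension 2 by the points and lines of a finite projective plane. For $N=\Theta(n^p)$ with $p\ge2$, it is no better than the trivial bound $n$. We know of no earlier sublinear bound for general semialgebraic classes.

**Other notions of teaching and identification.** Teaching sets can be smaller when the learner has a known preference order or loss function (Gao et al., 2017; Liu and Zhu, 2016). Our learner has neither. Sontag (2002) showed that $2p+1$ generic real-valued experiments identify an analytic model with $p$ parameters. Our teacher has only binary labels from a given finite pool.

**Geometric tools.** Our hierarchy of cells follows the idea of hierarchical cuttings (Chazelle, 1993) and is built from the polynomial partitions of Guth (2015). Lemma 5 is in the spirit of Lipschitz stratification theory (Parusiński, 1994). Its proof combines the decomposition of Kurdyka (1992) with barycentric spanners (Awerbuch and Kleinberg, 2008).

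## 3 Teaching Semialgebraic Concepts: A General Model

**Concept classes.** A class $\mathcal C=\{c_\theta:\theta\in\Theta\}$ of subsets of $\mathbb R^d$ is *semialgebraic* if $\Theta$ and
$$T=\{(\theta,x):\theta\in\Theta,\ x\in c_\theta\}$$
are semialgebraic sets. It has $p=\dim\Theta$ *parameters*. No continuity in $\theta$ is assumed, so by cell decomposition we may take $\Theta\subseteq\mathbb R^p$ when $p\ge1$. When $p=0$ the class is finite and our bounds are trivial.

**The teaching framework.** A *pool* is a set $X$ of $n\ge2$ points, and its *labelings* are $\mathcal C_X=\{c_\theta\cap X:\theta\in\Theta\}$. A *teaching set* for $c\in\mathcal C_X$ is a subset of $X$ on which no other labeling agrees with $c$. We write $\mathrm{TD}(c)$ for the least size of a teaching set. The *average teaching complexity* is
$$\mathrm{ATD}(\mathcal C,X)=\frac1{|\mathcal C_X|}\sum_{c\in\mathcal C_X}\mathrm{TD}(c).$$
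A *random pool* consists of $n$ i.i.d. points from a fixed density on $\mathcal X=(0,1)^d$ that lies between two positive constants.

**Definition 1 (Robust class).** A class is *robust* if, for every $n$ and almost every pool $X$, each labeling is produced by a concept whose boundary avoids $X$.

This is the analogue of strict separability in Cover's setting. It holds for concepts $\{x:f_\theta(x)+b>0\}$ with $f_\theta$ continuous and $b$ a free bias, because $b$ can be lowered slightly. Shifting thresholds in the same way shows that it holds for polytopes and for decision trees with linear splits.

**Conventions and standard facts.** Implied constants, and the positive constants $C$ and $\beta$, may depend on the class and the density but never on $n$. On parameters we use the maximum norm, with closed balls $B(\theta,r)$. For a random variable, $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$.

We use basic semialgebraic geometry freely (Bochnak et al., 1998; van den Dries, 1998). This includes closure under first-order definitions, semialgebraic choice, smoothness outside a lower-dimensional set, Sard's theorem, and polynomial growth of semialgebraic functions. We also use two quantitative facts.

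- **(F1)** A class with $p$ parameters has $O((1+m)^p)$ labelings on $m$ points. The complement of the zero set of a nonzero polynomial of degree $D\ge1$ on $\mathbb R^p$ has $O(D^p)$ components (Warren, 1968; Pollack and Roy, 1993).
- **(F2)** Within the unit cube, the $r$-neighborhood of the zero set of a nonzero polynomial has volume $O(r)$. The constant depends only on the degree and the dimension (Wongkew, 1993).

## 4 Average-case Teaching Complexity

We organize the count by competitors. A group of similar competitors can be excluded by one example unless the target closely resembles the group, and few targets do.

### 4.1 Groups of Competitors

Let $H\subseteq\mathcal C_X$ be nonempty. A pool point is *disputed* by $H$ if two members of $H$ label it differently. A labeling $c\in\mathcal C_X$ is *compatible* with $H$ if it agrees with $H$ on all undisputed points. We write:

- $w(H)$ for the number of disputed points;
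- $N(H)$ for the number of compatible labelings;
- $\tau(c,H)$ for the least number of examples of $c$ that exclude all of $H\setminus\{c\}$;
- $\mathrm{cost}(H)$ for the sum of $\tau(c,H)$ over all compatible $c$.

If $c$ is incompatible, then $\tau(c,H)=1$. If it is compatible, then $\tau(c,H)\le w(H)$. A compatible labeling is determined by its values on the disputed points, so (F1) gives
$$N(H)\le C(1+w(H))^p,\qquad \mathrm{cost}(H)\le C(1+w(H))^{p+1}.\tag{1}$$
The quantity we want to bound is $\mathrm{cost}(\mathcal C_X)=\sum_c\mathrm{TD}(c)$.

**Lemma 2 (Hierarchies).** Consider a finite rooted tree of nonempty sets of labelings, in which each internal node $H$ is the union of its $\mathrm{ch}(H)$ children. If $c$ is compatible with the root $H_0$, then
$$\tau(c,H_0)\le\sum_{H\text{ internal}}\mathrm{ch}(H)+\sum_{H\text{ leaf}}\tau(c,H),$$
where both sums range only over nodes with which $c$ is compatible. Consequently,
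$$\mathrm{cost}(H_0)\le\sum_{H\text{ internal}}\mathrm{ch}(H)N(H)+\sum_{H\text{ leaf}}\mathrm{cost}(H).$$

*Proof.* Spend one example on each child with which $c$ is incompatible, and recurse on the other children. Summing over $c$ gives the second inequality. ∎

### 4.2 Bound for Arbitrary Pools: $O(n^p\log n)$ in Total

**Theorem 3.** For every semialgebraic class with $p$ parameters and every pool of $n$ points,
$$\sum_{c\in\mathcal C_X}\mathrm{TD}(c)=O(n^p\log n).$$
In particular, $\mathrm{ATD}(\mathcal C,X)=O(\log n)$ whenever $|\mathcal C_X|=\Omega(n^p)$.

*Proof.* Choose one parameter in $\mathbb R^p$ for each labeling. The label of $x$ is a Boolean combination of a fixed list of polynomial conditions $f_i(\theta,x)\ge0$. Following the usual perturbation argument (Pollack and Roy, 1993), replace them by $f_i(\theta,x)+\varepsilon_x>0$. For small $\varepsilon_x>0$, the chosen parameters keep their labelings and none of the new polynomials vanishes at them. So each labeling is now produced throughout a neighborhood of its parameter. Let $\Gamma_x$ be the zero set of $\prod_i(f_i(\cdot,x)+\varepsilon_x)$. A generic choice of the $\varepsilon_x$ makes the nonempty $\Gamma_x$ distinct.

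We use the following theorem of Guth (2015). Given at most $n$ algebraic hypersurfaces of bounded degree in $\mathbb R^p$ and any $D\ge1$, there is a nonzero polynomial of degree at most $D$ such that each component of the complement of its zero set meets $O(n/D)$ of them.

Let $P_j$ be such a polynomial for $D=2^j$, where $1\le j\le J=\lceil\log_2n\rceil$. The *cells of level $j$* are the components of $\{P_1\cdots P_j\ne0\}$, and level $0$ is $\mathbb R^p$. The levels are nested. The product has degree less than $2^{j+1}$, so level $j$ has $O(2^{jp})$ cells. Each of them meets $O(n2^{-j})$ of the $\Gamma_x$.

Move the chosen parameters slightly so that they avoid the zero sets of all $P_j$. To each cell associate the labelings whose parameters it contains, and drop the empty nodes. A node of level $j$ disputes $O(n2^{-j})$ points. Lemma 2 and (1) give
$$\mathrm{cost}(\mathcal C_X)\le\sum_{j=1}^{J}O(2^{jp})\,(1+n2^{-j})^p+O(2^{Jp})=O(n^p\log n).\qquad∎$$

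The assumption on $|\mathcal C_X|$ cannot simply be removed. The next statement is proved in Appendix E.

**Proposition 4 (Degenerate pools).** There is a semialgebraic class with three parameters that has arbitrarily large pools with $\mathrm{ATD}\ge2^{(1-o(1))\sqrt{\log_2n}}$.

### 4.3 Bound for Random Pools: $O(1)$ on Average

In Theorem 3, each of the $\log n$ scales costs $O(n^p)$. On a random pool, $2p$ well-placed examples let the teacher skip almost all of these scales. The shortcut fails near singular parameters, so we must also show that those parameters contribute little.

**Removing redundant parameters.** Let $\mathcal C$ be robust. Replace each concept by the interior of the closure of its intersection with $\mathcal X$. This changes no label in $\mathcal X$ off the boundary of the concept. By robustness, almost surely every original labeling survives, so the total teaching complexity can only increase.

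Next, by semialgebraic choice, keep one parameter for each resulting set. Two distinct regular open sets differ on a ball. The new class is therefore *identifiable*: distinct parameters give concepts that differ on a set of positive volume. From now on $\Theta$ and $p\ge1$ refer to this reduced class.

**Lemma 5 (Lipschitz parametrization).** Let $\varphi:\Theta\times\mathcal X\to\mathbb R$ be bounded, semialgebraic and 1-Lipschitz in $x$. After a semialgebraic bijective change of parameters, $\Theta\subseteq[0,1)^p$ and, for some constant $L$,
$$|\varphi(\theta,x)-\varphi(\theta',x)|\le L|\theta-\theta'|\quad\text{for all }\theta,\theta',x.$$

The proof is in Appendix A. We apply the lemma to $\varphi(\theta,x)=\pm\min\{1,\mathrm{dist}(x,\partial c_\theta)\}$, with the plus sign on $c_\theta$.

For a set $S$ of parameters, $w(S)$, $N(S)$, $\tau(c,S)$ and $\mathrm{cost}(S)$ refer to the labelings produced by $S\cap\Theta$. Suppose $S$ has diameter at most $r<1/L$ and contains $\theta\in\Theta$. Then its concepts all agree outside the $Lr$-neighborhood of $\partial c_\theta$. By (F2), for every $r$,
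$$\text{the concepts of a parameter set of diameter }r\text{ agree outside a set of volume }O(r).\tag{2}$$
Thus $w(S)$ is dominated by a binomial variable of mean $O(nr)$. For $r\ge1/n$ and fixed $m$,
$$\|(1+w(S))^m\|_4=O((nr)^m).\tag{3}$$
Subdivide a dyadic cube $Q$ of side $\ell\ge1/n$ until the side is below $2/n$. Lemma 2, (1) and (3) then give
$$\|\mathrm{cost}(Q)\|_2=O\big((n\ell)^p\log(2n\ell)\big).\tag{4}$$

**Definition 6 (Regular parameters).** A parameter $\theta_0$ is *$K$-regular* if it is the center of an open ball $U\subseteq\Theta$ of radius at least $1/K$ with the following properties.

- **(R1)** For each $\theta\in\Theta\setminus U$, the set $c_\theta\triangle c_{\theta_0}$ contains a ball of radius $1/K$.
- **(R2)** For each $z\in U$ and $0<r\le1/K$, there are $2p$ subsets of $\mathcal X$, each of volume at least $r/K$, such that:
  - every $\theta\in U\cap B(z,r)$ agrees with $z$ on all of them;
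  - every $\theta\in U\setminus B(z,Kr)$ disagrees with $z$ at every point of one of them.

We say that $z$ is *fenced at radius $r$* if the pool meets all $2p$ sets. In that case $2p$ examples, labeled by any target in $U\cap B(z,r)$, exclude all of $U\setminus B(z,Kr)$. The probability that $z$ is not fenced is at most $2p\,e^{-\beta nr/K}$.

**Lemma 7 (Most parameters are regular).** There are a closed semialgebraic set $Z\supseteq\partial\Theta$ of dimension less than $p$ and a constant $b\ge1$ with the following property. For $0<\delta\le1/2$, every $\theta\in\Theta$ with $\mathrm{dist}(\theta,Z)\ge\delta$ is $\delta^{-b}$-regular.

Fix a sufficiently small constant $\ell_0$. Call a dyadic cube of side $\ell$ *regular* if $\ell\le\ell_0$ and it contains an $\ell^{-1/(2d)}$-regular parameter. For such a cube, the logarithm in (4) can be made independent of $n$.

**Proposition 8 (Cost of a regular cube).** Every regular cube $Q$ of side $\ell\ge1/n$ satisfies
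$$\|\mathrm{cost}(Q)\|_2=O\big((n\ell)^p\log(2/\ell)\big).$$

Lemma 7 and Proposition 8 are proved in Appendices B and C. We can now prove the main result.

**Theorem 9 (Main theorem).** For every robust semialgebraic class $\mathcal C$ and a random pool $X$ of $n$ points,
$$\mathbb E\,\mathrm{ATD}(\mathcal C,X)=O(1).$$

*Proof.* **The total cost.** Subdivide $[0,1)^p$ dyadically, keeping only cubes that meet $\Theta$. Stop when a cube is regular or has side less than $2/n$.

Put $\gamma=1/(2db)$. By Lemma 7, an irregular cube of small side $\ell$ lies within $2\ell^\gamma$ of $Z$. By (F2) there are $O(\ell^{\gamma-p})$ such cubes. Every node except the root has an irregular parent, so the tree has $O(\ell^{\gamma-p})$ nodes of side $\ell$.

Each node contributes a term of $L^2$ norm $O((n\ell)^p\log(2/\ell))$ to Lemma 2. This follows from Proposition 8 for regular leaves, and from (1) and (3) for all other nodes. Hence
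$$\Big\|\sum_c\mathrm{TD}(c)\Big\|_2\le Cn^p\sum_{\ell=1,1/2,1/4,\dots}\ell^\gamma\log(2/\ell)=O(n^p).\tag{5}$$

**The number of labelings.** We may assume that $n$ is large. Fix one regular parameter with its ball $U$, and take a grid of spacing $1/n$ in $U$. The grid has $M=\Theta(n^p)$ points. For distinct grid points $z,z'$, property (R2) with $r=|z-z'|/(2K)$ gives
$$\mathrm{vol}(c_z\triangle c_{z'})\ge|z-z'|/(2K^2).$$
So $z$ and $z'$ produce the same labeling with probability at most $e^{-\beta n|z-z'|}$.

Let $Y$ count the ordered pairs of grid points with the same labeling, including the pairs with $z=z'$. Then
$$\|Y\|_2\le\sum_{z,z'}e^{-\beta n|z-z'|/2}=O(M).$$
By Cauchy–Schwarz, the grid produces at least $M^2/Y$ labelings. Almost surely these are labelings of the original class as well, since each of these finitely many concepts differs from an original one on a null set. Therefore $\|1/|\mathcal C_X|\|_2=O(n^{-p})$. Combining this with (5) by Cauchy–Schwarz proves the theorem. ∎

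## 5 Teaching Convex Polytopes with Labeled Points

The constant in Theorem 9 cannot be bounded in terms of the number of parameters or the VC dimension alone. Any finite class becomes a robust semialgebraic class with $p=0$ when its instances are replaced by disjoint intervals, and this includes the projective planes of Section 2. For convex polytopes, however, the answer is linear in the number of parameters.

**Theorem 10 (Convex polytopes).** Let $d\ge2$ and $k\ge1$, and let $\mathcal P$ be the class of intersections of $k$ open halfspaces in $\mathbb R^d$. For random pools,
$$kd+1\le\liminf_{n\to\infty}\mathbb E\,\mathrm{ATD}(\mathcal P,X)\le\limsup_{n\to\infty}\mathbb E\,\mathrm{ATD}(\mathcal P,X)\le6kd.$$

For $k\ge2$ the worst case on the same pools is $n$. A thin slab isolates any single point, so the empty labeling requires every example.

A typical target is taught in three stages. First, $k(d+1)+1$ examples force each halfspace of a competitor to be close to a different facet of the target. Next, a fence of $2kd$ examples confines the competitor to distance $O(1/n)$. At that scale the labelings are regions of a hyperplane arrangement, and about $2kd$ further examples suffice on average. The proof of Theorem 9 shows that atypical targets contribute a negligible amount. The details are in Appendix D.

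## 6 Discussion and Conclusion

Bounded average teaching complexity holds for all robust semialgebraic classes on random pools, and a bound within a logarithmic factor holds on every pool with $\Omega(n^p)$ labelings. The results concern a fixed class as the pool grows. They do not give explicit constants for neural networks, or an efficient way to find smallest teaching sets.

Three questions remain open. Is the logarithm in Theorem 3 necessary? Is the asymptotic constant for ReLU networks polynomial in the number of weights? Does Theorem 9 extend to sigmoid activations? Our proof of Lemma 7 uses polynomial growth, which can fail once exponentials are allowed.

## Appendix A. Lipschitz Parametrization: Proof of Lemma 5

It suffices to split $\Theta$ into finitely many semialgebraic pieces, each with a suitable parametrization by a bounded subset of some $\mathbb R^q$, $q\le p$. Scaled copies of these subsets can be placed in $[0,1)^p$ at positive distance from one another. Since $\varphi$ is bounded, the Lipschitz estimate then holds across pieces too.

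We argue by induction on the dimension, the case of dimension zero being trivial. By cell decomposition we may assume that $\Theta$ is bounded and open in $\mathbb R^p$. By induction we may discard closed subsets of smaller dimension. Norms in this appendix are Euclidean.

Let $\Omega\subseteq\Theta\times\mathcal X$ be a dense open semialgebraic set on which $\varphi$ is $C^1$. After discarding a set of parameters, every fiber $\Omega_\theta$ is dense in $\mathcal X$. Since $\varphi$ is 1-Lipschitz in $x$, it is then continuous on all of $\Theta\times\mathcal X$. Put
$$G(\theta)=\{\nabla_\theta\varphi(\theta,x):x\in\Omega_\theta\}.$$
For a semialgebraic selection $x(\theta)\in\Omega_\theta$, consider the bounded map $\psi(\theta)=(x(\theta),\varphi(\theta,x(\theta)))$. Wherever $x(\cdot)$ is differentiable, the chain rule gives
$$|\nabla_\theta\varphi(\theta,x(\theta))\cdot v|\le2\,|D\psi(\theta)v|\qquad(v\in\mathbb R^p).\tag{6}$$

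**Step 1: $G(\theta)$ is bounded outside a set of smaller dimension.** Otherwise it is unbounded throughout some open box. Choose $x_M(\theta)$, semialgebraically in $(\theta,M)$, with $|\nabla_\theta\varphi(\theta,x_M(\theta))|\ge M$. By (6), the corresponding maps satisfy $\|D\psi_M\|\ge M/2$ almost everywhere in the box.

On the other hand, the coordinates of $\psi_M$ are uniformly bounded. On axis-parallel segments they have a uniformly bounded number of continuous monotone pieces. So $\int\|D\psi_M\|$ is bounded independently of $M$, a contradiction. We discard the parameters where $G(\theta)$ is unbounded.

**Step 2: $p$ selections control all gradients.** The union of $G(\theta)$ with the standard basis is bounded and spans $\mathbb R^p$. Choose from it, semialgebraically, vectors $a_1(\theta),\dots,a_p(\theta)$ whose absolute determinant is at least half the supremum. By Cramer's rule, every element of $G(\theta)$ is a combination of the $a_j(\theta)$ with coefficients in $[-2,2]$.

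Choose $x_j(\theta)\in\Omega_\theta$ so that $a_j(\theta)=\nabla_\theta\varphi(\theta,x_j(\theta))$ whenever $a_j(\theta)\in G(\theta)$. Let $\psi_j$ be the associated maps, and set
$$\Psi(\theta)=(\theta,\psi_1(\theta),\dots,\psi_p(\theta)).$$
This map is bounded, injective and semialgebraic. After discarding a further set, it is $C^1$. By (6),
$$|\nabla_\theta\varphi(\theta,x)\cdot v|\le4p\,|D\Psi(\theta)v|\qquad\text{on }\Omega.$$
It follows that every piecewise $C^1$ path $\pi$ in $\Theta$ from $\theta$ to $\theta'$ satisfies
$$|\varphi(\theta,x)-\varphi(\theta',x)|\le4p\cdot\mathrm{length}(\Psi\circ\pi)\qquad(x\in\mathcal X).\tag{7}$$
Indeed, for generic $x$ and a generic polygonal path, $(\pi(t),x)\in\Omega$ for all but finitely many $t$, and we can integrate. The general case follows by approximation and continuity.

**Step 3: from path length to distance.** We use the L-regular decomposition theorem (Kurdyka, 1992; Kurdyka and Parusiński, 2006). It splits a bounded semialgebraic set into finitely many semialgebraic cells with two properties:

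- In suitable orthogonal coordinates, each cell is the graph of a Lipschitz map over a bounded subset of $\mathbb R^q$, where $q$ is its dimension.
- Any two points of a cell are joined inside it by a piecewise $C^1$ path whose length is at most a constant times their distance.

Apply this to $\Psi(\Theta)$. By (7), $\varphi(\cdot,x)$ is Lipschitz on each cell, uniformly in $x$. Parametrizing each cell by its base completes the proof. ∎

## Appendix B. Regular Parameters: Proof of Lemma 7

### B.1 Charts

A *chart* at $\theta_0$ consists of numbers $\rho,\sigma>0$, an invertible $p\times p$ matrix $A$, and points $x_j$ and unit vectors $e_j$ in $\mathbb R^d$ for $1\le j\le p$. We require the following.

1. The open ball $U$ of radius $\rho$ around $\theta_0$ lies in $\Theta$.
2. The points $x_j+y+se_j$ with $y\perp e_j$, $|y|\le\rho$ and $|s|\le2\sigma$ lie in $\mathcal X$.
3. For each $\theta\in U$ and each such $y$, there is $g_j(\theta,y)\in[-\sigma,\sigma]$ such that these points are in $c_\theta$ when $s>g_j(\theta,y)$ and outside $c_\theta$ when $s<g_j(\theta,y)$.
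4. For all $\theta,z\in U$ and all such $y$,
$$\big|g_j(\theta,y)-g_j(z,y)-(A(\theta-z))_j\big|\le\tfrac12|A(\theta-z)|.\tag{8}$$

The functions $g_j$ are determined by the other data, so these are first-order conditions.

**Claim.** Charts exist outside a subset of $\Theta$ of dimension less than $p$.

*Proof.* The set of parameters with a chart is semialgebraic, so it suffices to find one in every open box $V\subseteq\Theta$.

Let $F=\partial T\cap(V\times\mathcal X)$, and let $F_0$ be the set of points near which $F$ is a $C^1$ hypersurface. Then $\dim(F\setminus F_0)\le p+d-2$. Near a point of $F_0$, membership in $T$ is constant on each side of the hypersurface. Call the point *active* if the two sides differ. By Sard's theorem we may shrink $V$ so that the normal $(a,e)\in\mathbb R^p\times\mathbb R^d$ to $F_0$ always has $e\ne0$.

At an active point, scale the normal so that it points into $T$ and $|e|=1$. The implicit function theorem gives a $C^1$ semialgebraic function $g$ as in condition 3, with $\nabla_\theta g=-a$ at that point. Let $E(\theta)$ be the span of the vectors $a$ over all active points above $\theta$.

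Suppose $\dim E(\theta)=p$ for some $\theta\in V$. Take $p$ active points with independent gradients, and let these gradients be the rows of $A$. Choosing $\sigma$ and then $\rho$ small gives a chart, with (8) following from continuity of the derivatives.

Suppose instead that the maximum of $\dim E(\theta)$ is $q<p$. Near a parameter where it is attained, there are $q$ functions $g_j(\cdot,0)$ with independent gradients. By maximality, these gradients span $E(\theta)$ throughout a neighborhood. Extend the functions to semialgebraic $C^1$ coordinates $t_1,\dots,t_p$ ranging over a box. Then $\partial/\partial t_p$ is tangent to $F_0$ at every active point above this box.

Consider the segments in direction $\partial/\partial t_p$, indexed by $(t_1,\dots,t_{p-1},x)$. Almost every segment avoids $F\setminus F_0$, by dimension. By Sard's theorem, almost every segment is nowhere tangent to $F_0$. Such a segment meets $F$ only at finitely many inactive points, and crosses it there transversally. So the label of $x$ is constant along it, apart from finitely many points. By Fubini's theorem, two distinct parameters have concepts that agree almost everywhere. This contradicts identifiability. ∎

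**A chart gives (R2).** Let $z\in U$ and $r\le\sigma/(4\|A\|)$, and put $u=2\|A\|r$. The $2p$ sets are
$$\{x_j+y+se_j:\ y\perp e_j,\ |y|\le\rho,\ u<\pm(s-g_j(z,y))<2u\}.$$
Each has volume $\omega\rho^{d-1}u$, where $\omega$ is the volume of the unit ball of $\mathbb R^{d-1}$.

If $|\theta-z|\le r$, then (8) shows that every $g_j$ moves by at most $3u/4$. So $\theta$ agrees with $z$ on all these sets. If $|\theta-z|>8\|A\|\|A^{-1}\|r$, then $|A(\theta-z)|>4u$. For a coordinate $j$ attaining this maximum, $g_j$ moves by more than $2u$, in the same direction for every $y$. So $\theta$ disagrees with $z$ on one entire set.

### B.2 Distant parameters

Call $\theta$ *separated* if for every $\rho>0$ there is $\eta>0$ such that $c_\theta\triangle c_{\theta'}$ contains a ball of radius $\eta$ whenever $|\theta'-\theta|\ge\rho$. We show that the other parameters form a set of dimension less than $p$.

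If $\theta$ is not separated, there is a sequence $\theta_i\to s\in\overline\Theta$, with $s\ne\theta$, along which the inradius of $c_\theta\triangle c_{\theta_i}$ tends to zero. This relation between $s$ and $\theta$ is semialgebraic. Every point of the symmetric difference lies within its inradius of $\partial c_\theta\cup\partial c_{\theta_i}$, so its volume tends to zero by (F2).

By (2), the map $\theta\mapsto\mathbf 1_{c_\theta}\in L^1$ is Lipschitz, and hence extends continuously to $\overline\Theta$. The extension takes the same value at $s$ and $\theta$. Identifiability implies that $s\notin\Theta$ and that $s$ determines $\theta$. Since $\dim(\overline\Theta\setminus\Theta)<p$, the assertion follows.

### B.3 Polynomial dependence

For each separated parameter with a chart, choose semialgebraically a chart and a value $\eta$ corresponding to its radius $\rho$. The parameter is $K$-regular for every $K$ at least
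$$K(\theta)=\max\Big\{\frac1\rho,\ \frac1\eta,\ \frac{4\|A\|}\sigma,\ 8\|A\|\|A^{-1}\|,\ \frac1{2\omega\rho^{d-1}\|A\|}\Big\}.$$
Let $Z$ be a closed semialgebraic set of dimension less than $p$ that contains $\partial\Theta$ and all parameters where $K(\cdot)$ is undefined or discontinuous. The set
$$\Theta_\delta=\{\theta\in\Theta:\mathrm{dist}(\theta,Z)\ge\delta\}$$
is compact. The maximum of $K(\cdot)$ on it is a finite, monotone, semialgebraic function of $\delta$. It is therefore at most $\delta^{-b}$ for some $b\ge1$ and all $\delta\le1/2$. ∎

## Appendix C. Cost of a Regular Cube: Proof of Proposition 8

If $n<\ell^{-3}$, the claim follows from (4), so assume $n\ge\ell^{-3}$. Put $K=\ell^{-1/(2d)}\le\ell^{-1/2}$. Let $\theta_0\in Q$ be $K$-regular with ball $U$. Since $\ell<1/K$, we have $Q\subseteq U$. Fix a parameter for each labeling compatible with $Q$.

**Targets outside $U$.** Let $\mathcal E$ be the event that every ball of radius $1/K$ in $\mathcal X$ contains more than $w(Q)$ pool points. Each such ball contains a cell of a fixed grid with $O(K^d)$ cells, each of probability $\Omega(\sqrt\ell)$. Also, $w(Q)$ is dominated by a binomial variable of mean $O(n\ell)$. For small $\ell_0$, Chernoff bounds give
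$$\Pr(\mathcal E^c)\le C\ell^{-1/2}e^{-\beta n\sqrt\ell}\le Cn\,e^{-\beta\sqrt n}.$$
By Hölder's inequality, (1) and (3), we get $\|\mathbf 1_{\mathcal E^c}\,\mathrm{cost}(Q)\|_2=O(1)$.

A compatible labeling differs from that of $\theta_0$ on at most $w(Q)$ points. So on $\mathcal E$, property (R1) places its parameter in $U$.

**Fences.** Put $r_i=2^i/(n\ell)$ for $0\le i\le I$, where $I$ is the largest index with $r_I\le1/K$. Fix an $r_i$-net $\mathcal N_i$ of $U$ with $O(r_i^{-p})$ points. A point of $\mathcal N_i$ is called fenced if it is fenced at radius $r_i$. For a target with parameter $\theta\in U$, choose $z_i\in\mathcal N_i$ within $r_i$ of $\theta$.

**Case 1: $z_0$ is fenced.** After $2p$ examples, the remaining parameters of $Q$ lie in $B(z_0,Kr_0)$. Let $\ell'\in[Kr_0,2Kr_0)$ be a power of two. Then $1/n\le\ell'\le\ell$, and this ball meets $O(1)$ of the dyadic subcubes $Q'\subseteq Q$ of side $\ell'$. Each subcube with which the target is incompatible costs one example.

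The total over all targets in this case is therefore at most
$$C\,N(Q)+\sum_{Q'}\mathrm{cost}(Q').$$
Since $n\ell'\le2K/\ell$, (3) and (4) bound its $L^2$ norm by
$$O((n\ell)^p)+(\ell/\ell')^p\,O\big((n\ell')^p\log(2n\ell')\big)=O\big((n\ell)^p\log(2/\ell)\big).$$

**Case 2: $z_0$ is not fenced.** For $z\in\mathcal N_i$, write $B_z=B(z,5Kr_i)$. Choose $i$ such that $z_i$ is not fenced and either $i=I$ or $z_{i+1}$ is fenced.

If $i=I$, then $Kr_I>1/2$ and $B_{z_i}$ contains $\Theta$. Otherwise $2p$ examples confine the parameters of $Q$ to $B(z_{i+1},Kr_{i+1})\subseteq B_{z_i}$. In both cases $\theta\in B_{z_i}$, and so
$$\tau(c,Q)\le2p+w(B_{z_i}).\tag{9}$$
The total over all targets in this case is at most
$$\sum_i\sum_{z\in\mathcal N_i}\mathbf 1\{z\text{ is not fenced}\}\,N(B_z)\,(2p+w(B_z)).$$
By Hölder's inequality, (1) and (3), its $L^2$ norm is at most
$$C\sum_i r_i^{-p}(Knr_i)^{p+1}e^{-\beta nr_i/(4K)}\le Cn^pK^{p+1}\sum_{i\ge0}\frac{2^i}{\ell}\,e^{-\beta2^i/(4\sqrt\ell)}=O((n\ell)^p).$$
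Adding the three contributions proves the proposition. ∎

## Appendix D. Convex Polytopes: Proof of Theorem 10

### D.1 Atypical targets contribute little

**Lemma 11.** For the reduced class of Section 4.3 and every $\varepsilon>0$, there is $t$ such that, for all $n$,
$$\Big\|\sum_c(\mathrm{TD}(c)-t)_+\Big\|_2\le\varepsilon n^p.$$

*Proof.* Apply the first inequality of Lemma 2 to the tree in the proof of Theorem 9. The series in (5) converges. So there is $\ell_1$ such that the nodes of side less than $\ell_1$, summed over all targets, contribute at most $\varepsilon n^p/2$ in $L^2$.

Bounded values of $n$ are handled by taking $t\ge n$. For large $n$, the remaining nodes are a fixed finite collection of internal nodes and regular cubes. The internal nodes cost each target a bounded amount.

Fix one of these regular cubes $Q$. In Appendix C, inequality (9) also holds in Case 1, with $i=0$. Square (9) and sum as in Case 2, now including every $z\in\mathcal N_0$. Treat $\mathcal E^c$ as before. This gives
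$$\Big\|\sum_{c\text{ compatible}}\tau(c,Q)^2\Big\|_2\le C_Q\,n^p$$
for a constant $C_Q$ depending on $Q$. The lemma follows from $(\tau-s)_+\le\tau^2/s$, with $s$ large. ∎

### D.2 Approximate localization

The class $\mathcal P$ is robust, and the reduction of Section 4.3 leaves its sets $P\cap\mathcal X$ unchanged. Sets with $k$ facets meeting $\mathcal X$ determine their halfspaces and form a family of dimension $kd$. The other sets form a family of smaller dimension. Hence $p=kd$.

Enlarge $Z$, keeping its dimension below $p$, so that every concept outside $Z$ has $k$ such facets. Normalize each facet inequality so that one coefficient of its normal is $\pm1$. After enlarging $Z$ again, the remaining $kd$ coefficients form local $C^1$ coordinates on $\Theta\setminus Z$. We call them *facet coordinates*.

Fix a small $\delta>0$ and put $K=\delta^{-b}$.

**Claim.** Except with probability exponentially small in $n$, every $\theta\in\Theta$ sufficiently close to $\Theta_\delta$ has $k(d+1)+1$ examples in the pool that confine the parameter to $B(\theta,1/(2K))$.

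*Proof.* Fix $\theta_0\in\Theta_\delta$. On each facet choose $d$ affinely independent points of its relative interior that lie in $\mathcal X$. Push these points inward by $\xi$, and push their centroid outward by $\xi$. Add one fixed interior point of the polytope. Surround all these points by balls of radius $\xi/2$. For small $\xi$, each ball has a constant label, shared by all parameters near $\theta_0$.

Let $\xi\to0$, and consider concepts that agree with these labels at one point of each ball. For each $j$, some halfspace of the concept excludes the $j$-th negative point and contains all positive points. The closure of any limit of these halfspaces contains the $d$ points on facet $j$, while their centroid is not in its interior. Its boundary is therefore the hyperplane of facet $j$, and the interior point fixes its orientation.

The $k$ limits are distinct, so they account for all $k$ halfspaces. Thus the concepts converge to $c_{\theta_0}$ in measure. Since $\theta_0$ is separated (Appendix B.2), their parameters converge to $\theta_0$.

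Hence one fixed $\xi$ works for all $\theta$ in a neighborhood of $\theta_0$. Finitely many such neighborhoods cover $\Theta_\delta$. The pool misses one of the finitely many associated balls with exponentially small probability. ∎

### D.3 Typical targets

Fix a large constant $\Lambda$ and let $n\to\infty$. Consider *small* dyadic cubes, of side in $[1/n,2/n)$, and *large* ones, of side in $[\Lambda^2/n,2\Lambda^2/n)$.

Call a large cube meeting $\Theta_\delta$ *clean* if, as the parameter ranges over it, each pool point is met by at most one of the $k$ moving facet hyperplanes. The points within $O(\Lambda^2/n)$ of two of these hyperplanes occupy volume $O_\delta(\Lambda^4/n^2)$. So a cube is unclean with probability $O_\delta(\Lambda^4/n)$. On a clean cube, the label of each disputed point is the sign of an affine function of the facet coordinates. Distinct disputed points give distinct hyperplanes in these coordinates.

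In each small cube that meets $\Theta_\delta$, fix a point $z\in\Theta_\delta$. Call the small cube *good* if all of the following hold:

- the event of the claim occurs;
- the large cube containing it is clean;
- $z$ is farther than $2K\Lambda/n$ from the boundary of that large cube;
- $z$ is fenced at radius $\Lambda/n$.

Call a labeling *good* if it is produced by a parameter in a good cube, with no pool point on the boundary of the concept. Let $\mathcal B$ be the set of all other labelings.

Each small cube produces a number of labelings with $L^4$ norm $O(1)$. Summing over the cubes that are not good, and using (F2) and Hölder's inequality, gives
$$\limsup_{n\to\infty}\ n^{-p}\,\big\||\mathcal B|\big\|_2\le C\big(\delta+K/\Lambda+e^{-\beta\Lambda/(4K)}\big).\tag{10}$$
The right side can be made arbitrarily small by choosing $\delta$ and then $\Lambda$.

Let $c$ be good. The claim and the fence give $k(d+1)+1+2p$ examples that confine all consistent parameters to $B(z,K\Lambda/n)$. This ball lies in the interior of the clean large cube. In facet coordinates, $c$ corresponds to a region of the hyperplane arrangement of the disputed points. That region is connected, and its intersection with the large cube lies in the ball. So the whole region lies in the ball and is bounded.

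Let $f(c)\ge p+1$ be its number of facets. Crossing a facet changes exactly one label, so every teaching set contains these $f(c)$ points. By robustness, each competitor has a parameter with no pool point on the boundary of its concept. The facet points, together with the earlier examples, therefore exclude every competitor. Hence
$$p+1\le f(c)\le\mathrm{TD}(c)\le k(d+1)+1+2p+f(c).\tag{11}$$

It remains to sum $f(c)$. If the neighbor across a facet is good, it belongs to the same large cube. The good labelings of one large cube are sign patterns of affine functions on $\mathbb R^p$, so they have VC dimension at most $p$. A class of VC dimension at most $p$ has at most $p$ times as many pairs at Hamming distance one as it has members (Haussler et al., 1994). A labeling $c'\in\mathcal B$ has at most $\mathrm{TD}(c')$ neighbors. Consequently
$$\sum_{c\text{ good}}f(c)\le2p\,|\mathcal P_X|+\sum_{c'\in\mathcal B}\mathrm{TD}(c').$$
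Since $k(d+1)+1+4kd\le6kd$, (11) gives
$$(kd+1)\big(|\mathcal P_X|-|\mathcal B|\big)\le\sum_c\mathrm{TD}(c)\le6kd\,|\mathcal P_X|+2\sum_{c\in\mathcal B}\mathrm{TD}(c).$$

Given $\varepsilon>0$, take $t\ge1$ from Lemma 11, and make the right side of (10) less than $\varepsilon/t$. For large $n$, both $|\mathcal B|$ and $\sum_{c\in\mathcal B}\mathrm{TD}(c)$ then have $L^2$ norm at most $2\varepsilon n^p$. Divide by $|\mathcal P_X|$ and use $\|1/|\mathcal P_X|\|_2=O(n^{-p})$. This gives
$$kd+1-O(\varepsilon)\le\mathbb E\,\mathrm{ATD}(\mathcal P,X)\le6kd+O(\varepsilon)$$
for all large $n$, which proves the theorem. ∎

## Appendix E. Degenerate Pools: Proof of Proposition 4

An instance is a segment in $\mathbb R^3$, given by its endpoints. For $\theta\in\mathbb R^3$, the concept $c_\theta$ is the set of segments containing $\theta$.

Let $D\ge3$, $M=2^D$ and $G=\{1,\dots,M\}^D$. Take all lines that pass through a point of $G$ in a direction from $\{0,1\}^D\setminus\{0\}$, and clip them to $[0,M+1]^D$. A generic linear map to $\mathbb R^3$ is injective on the union of these segments. Their images form the pool. Each direction contributes between $M^{D-1}$ and $DM^{D-1}$ segments, so $M^{D-1}\le n\le DM^D$.

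Two distinct directions differ in some coordinate, where one is $1$ and the other is $0$. Reading off that coordinate shows that two segments can meet only at an integer point. Every labeling is therefore empty, a singleton, or produced by an integer point. Hence
$$|\mathcal C_X|\le1+n+(M+2)^D\le(D+4)M^D.$$

Each singleton $\{s\}$ is a labeling. Each point of $G$ on the segment $s$ produces a competitor that strictly contains $\{s\}$, and these competitors are pairwise disjoint outside $s$. So $\mathrm{TD}(\{s\})\ge|s\cap G|$. Summing over $s$ gives a total of at least $(2^D-1)M^D$. Therefore
$$\mathrm{ATD}(\mathcal C,X)\ge\frac{2^D-1}{D+4},$$
while $\log_2n\le D^2+\log_2D$. ∎
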